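# THE LOSS OF PRIMAL CONDITIONING UNDER SCENARIO TREE REFINEMENT IN MULTISTAGE STOCHASTIC LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-step warm-start schemes solve a stochastic program on a sequence of ever finer scenario trees. Their analysis uses the fact that aggregating scenarios does not bring a problem closer to ill-posedness. This bounds the condition number of every problem in the sequence by that of the last one, but does not say how large it can become.

We answer this question for the primal condition number of the recourse constraints, in mean-square norms, for multistage linear programs with deterministic matrices and complete recourse. Suppose that the deterministic problem has condition number at most $K$ from every starting stage. With $H$ stages, $N$ scenarios and constraints that reach back $m$ stages, the worst case over all trees is of order $KM^{1/2-\Theta(1/K)}$, where $M=\min\{H,mK,\log_2 2N\}$. The upper bound always holds, and the lower bound holds for $K\ge40$ and $N\ge4$. For staircase problems no tree and no horizon can raise the condition number above $O(K^{3/2})$, and the exponent $3/2$ is attained. With long memory no bound in terms of $K$ alone exists. As an application we warm-start staircase problems from a tree with aggregated right-hand sides, with a constant independent of $H$ and $N$.

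**Keywords:** Stochastic Programming, Condition Numbers, Scenario Aggregation, Warm-starting.
**Classification:** 90C15, 90C31, 90C51.

## 1. Introduction

A stochastic program on a large tree $\mathcal T$ can be approached through a sequence of aggregations of $\mathcal T$, each of which supplies a starting point for the next. Colombo and Grothey [2] analyse such a scheme for interior point methods. They need one bound on the iterates for the whole sequence, and obtain it from Renegar's condition number [11]. Their key step is that, for two-stage problems, aggregation cannot decrease the distance to ill-posedness [2, Lemma 5.1]. The resulting bound refers to the full problem, which is the one we know least about. We ask the converse question: *as the tree is refined, how far can the condition number rise above its deterministic value?*

We consider multistage problems with a deterministic recourse matrix $W$ and complete recourse. Let $\mathcal C(\mathcal T)$ be the primal condition number of the recourse constraints on $\mathcal T$, in mean-square norms. Let $\kappa$ be its deterministic counterpart, taken at the worst starting stage. Both are defined in Section 2. If the variables were free in sign, we would have $\mathcal C(\mathcal T)\le\kappa$ on every tree. Any loss is therefore caused by the interaction of nonnegativity with non-anticipativity.

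Other condition numbers for stochastic programs measure the sample size needed for an exact solution [12], or the sensitivity of two-stage solutions to the probabilities [4]. In stability theory, feasibility is restored one stage at a time [6]. Applied to our question, this gives a bound that is exponential in the number of stages $H$. Solving one deterministic problem per stage and adding the solutions gives the elementary bound $\kappa\sqrt H$. The closest bounds that are uniform in the tree and the horizon are those of Shin, Na and Anitescu [13], for linear-quadratic problems without inequality constraints. We are not aware of an earlier sharp comparison of $\mathcal C(\mathcal T)$ with $\kappa$ in the presence of sign constraints.

Our main result is such a comparison. Let $\Gamma(K,H,m,N)$ be the supremum of $\mathcal C(\mathcal T)$ over problems with $\kappa\le K$, at most $H$ recourse stages, at most $N$ scenarios, and constraints that reach back at most $m$ stages. Then

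$$
\frac{K}{310}\,M^{\frac12-\frac{40}{K}}\ \le\ \Gamma(K,H,m,N)\ \le\ 170\,K\,M^{\frac12-\frac1{30K}},\qquad M=\min\{H,\ mK,\ \log_2 2N\},
\tag{1.1}
$$

where the lower bound requires $K\ge40$ and $N\ge4$. The two sides differ only in two absolute constants. Three things follow.

- The number of scenarios costs at most a factor $O(\sqrt{\log 2N})$, however long and unbalanced the tree is.
- For staircase problems ($m=1$) the worst case over all trees and horizons is $\Theta(K^{3/2})$.
- With unrestricted memory, $\mathcal C(\mathcal T)$ can grow like a power of $H$ while $\kappa$ stays bounded. The worst exponent falls short of $1/2$ by $\Theta(1/K)$.

The upper bound comes from taking a fractional difference of the forecasts of a dual vector along the tree. An inequality of Kato [7] shows that this operation nearly preserves signs. Exponents that approach a limit as a condition number grows also occur in the Kreiss matrix theorem [8].

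Section 2 fixes the notation and relates $\mathcal C(\mathcal T)$ to the conditioning of the whole program. Section 3 develops the estimates for forecasts, and Section 4 derives the upper bounds from them. Section 5 gives the worst-case examples and proves (1.1). Section 6 applies the result to warm-starting.

## 2. Notation

A *tree* $\mathcal T$ is a set $\Omega$ of $N$ scenarios with probabilities $p_\omega>0$, together with a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_H$. Its *nodes* at stage $t$ are the atoms of $\mathcal F_t$. Scenarios that $\mathcal F_H$ does not separate are identified, and $\mathcal F_1$ need not be trivial. A random vector $x=(x_1,\dots,x_H)$ is *adapted* if each $x_t$ is $\mathcal F_t$-measurable.

We write $|\cdot|$ for Euclidean and spectral norms, and $x_+$, $x_-$ for componentwise positive and negative parts. For random vectors we use $\langle x,x'\rangle=\mathbb E\,x^Tx'$ and $\|x\|^2=\mathbb E|x|^2$. The stochastic program is

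$$
\min\ c^Tx_0+\langle q,x\rangle\quad\text{s.t.}\quad Ax_0=b,\quad Tx_0+Wx=h,\quad x_0\ge0,\quad x\ge0\ \text{adapted}.
\tag{2.1}
$$

Only the adapted vectors $h$ and $q$ are random. The matrix $W=(W_{tu})$ is block lower triangular. It has *memory* $m\ge1$ if $W_{tu}=0$ for $t-u>m$. Its *tails* are $W^{[k]}=(W_{tu})_{t,u\ge k}$. Two-stage problems correspond to $H=1$.

Let $W_{\mathcal T}$ be the map $x\mapsto Wx$ on adapted vectors. It has norm $|W|$, and its adjoint is

$$
(W_{\mathcal T}^*y)_t=\mathbb E\Big[\sum_{u\ge t}W_{ut}^Ty_u\ \Big|\ \mathcal F_t\Big].
\tag{2.2}
$$

For a matrix or a map $L$ of this kind, let $\rho(L)$ be the distance in operator norm from $L$ to the maps $L'$ for which $L'x=r,\ x\ge0$ is infeasible for some $r$. The following description is due to Renegar [11]; see also [10].

**LEMMA 2.1.** *We have $\rho(L)=\min_{\|y\|=1}\|(L^*y)_+\|$. Moreover, $1/\rho(L)$ is the least $R$ such that for every $r$ there is an $x\ge0$ with $Lx=r$ and $\|x\|\le R\|r\|$.*

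*Proof.* By Farkas' lemma, $L+\Delta L$ has an infeasible right-hand side exactly when $(L+\Delta L)^*y\le0$ for some unit vector $y$. This forces $\|\Delta L\|\ge\|(L^*y)_+\|$, and the perturbation $x\mapsto-\langle (L^*y)_+,x\rangle\,y$ attains the bound. For the second claim, note that $\{Lx:x\ge0,\ \|x\|\le1\}$ has support function $\|(L^*y)_+\|$. □

**DEFINITION 2.2.** *The **tree condition number** and the **deterministic condition number** are*

$$
\mathcal C(\mathcal T)=\frac{|W|}{\rho(W_{\mathcal T})},\qquad \kappa=\frac{|W|}{\rho_0},\qquad\text{where}\quad\rho_0=\min_k\rho(W^{[k]}).
$$

*We also write $R(\mathcal T)=1/\rho(W_{\mathcal T})$.*

We assume $\rho_0>0$ throughout. This is equivalent to complete recourse of every diagonal block $W_{tt}$. Note that $\kappa\ge1$.

### 2.1. Aggregation

An *aggregation* $\bar{\mathcal T}$ of $\mathcal T$ is a filtration $\mathcal G_t\subseteq\mathcal F_t$ such that $\mathbb E[\xi|\mathcal F_t]=\mathbb E[\xi|\mathcal G_t]$ for all $\mathcal G_H$-measurable $\xi$; compare [14]. Its data are $\bar h=\mathbb E[h|\mathcal G_H]$ and $\bar q=\mathbb E[q|\mathcal G_H]$, which are adapted to $\bar{\mathcal T}$. For $H=1$ this is the clustering and averaging used in [2]. Other examples are stagewise clustering of stagewise independent data, and stopping all branching after a given stage.

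By (2.2), $W_{\bar{\mathcal T}}^*$ is a restriction of $W_{\mathcal T}^*$. Lemma 2.1 then gives the counterpart of [2, Lemma 5.1] in our norms:

$$
\mathcal C(\bar{\mathcal T})\le\mathcal C(\mathcal T).
$$

All tails must enter the definition of $\kappa$. To see this, let $\rho_0$ be attained by the tail $k$ and the unit vector $y^\circ$. Let an event $\nu$ of probability $p$ be revealed at stage $k$. Then $y=p^{-1/2}1_\nu y^\circ$ has norm 1, and $\|(W_{\mathcal T}^*y)_+\|\le\rho_0+\sqrt p\,|W|$. Hence $\sup_{\mathcal T}\mathcal C(\mathcal T)\ge\kappa$.

We next check that $R(\mathcal T)$ governs the whole program. The distance of (2.1) to primal infeasibility is $\rho_P(\mathcal T)=\rho(L_{\mathcal T})$, where $L_{\mathcal T}(x_0,\tau,x)=(Ax_0-\tau b,\ Tx_0+Wx-\tau h)$; see [10, 11]. Let $\mathcal T^J$ consist of $J$ equally likely copies of $\mathcal T$, with the choice of copy revealed at stage 1.

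**LEMMA 2.3.** *Let $1/R_1>0$ be the distance to primal infeasibility of the one-scenario aggregation, and let $\sigma=\|h-\mathbb Eh\|$. Then*

$$
\max\{R_1,R(\mathcal T)\}\ \le\ \sup_{J\ge1}\frac1{\rho_P(\mathcal T^J)}\ \le\ R_1+(1+\sigma R_1)R(\mathcal T).
$$

*Proof.* Given a unit vector $(r_0,r)$, solve the one-scenario system for $(r_0,\mathbb Er)$ with norm at most $R_1$. On $\mathcal T^J$ this leaves the residual $r-\mathbb Er+\tau(h-\mathbb Eh)$, of norm at most $1+\sigma R_1$. Remove it using $W$ alone. Since $R(\mathcal T^J)=R(\mathcal T)$, the upper bound follows.

Deterministic dual vectors in Lemma 2.1 give the lower bound $R_1$. For the other lower bound, place a minimiser for $\rho(W_{\mathcal T})$ on one copy and multiply it by $\sqrt J$. The components of its image under $L^*_{\mathcal T^J}$ that belong to $x_0$ and $\tau$ are $O(J^{-1/2})$. □

**REMARK 1.** We treat only the primal side, because the dual distance in these norms degenerates for a simple reason. Complete recourse gives a nonzero nonnegative vector in the kernel of $W_{HH}$. Placing it on one scenario $\omega$ shows that the distance to dual infeasibility is at most $\sqrt{p_\omega}\,|q_H(\omega)|$.

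**REMARK 2.** Without sign constraints there is no loss. Write an adapted $r$ as the sum of its martingale differences $d_k$, starting with $d_1=\mathbb E[r|\mathcal F_1]$. Each $d_k$ vanishes before stage $k$. Applying the pseudoinverse of $W^{[k]}$ to $d_k$ gives orthogonal adapted solutions, so $\mathcal C(\mathcal T)\le\kappa$. This is an elementary relative of Arveson's interpolation theorem for triangular operators [1]. With sign constraints, the solutions for different $k$ can no longer be kept orthogonal.

## 3. Forecasts along a tree

The tails of $W$ say something about a dual vector only after it has been replaced by a forecast made at a single node. In this section we choose the nodes at which forecasts are made, and show how to combine the forecasts.

### 3.1. Segments

We partition the nodes into paths called *segments*. Every node of stage 1 starts a segment. We identify a segment $P$ with the event given by its first node, and write $p_P$ for its probability and $k_P$ for its stage. A child of a node of $P$ continues $P$ if its probability exceeds $p_P/2$. Otherwise it starts a new segment $Q$, and we write $Q^-=P$.

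At most one child continues a segment. The segments $Q$ with $Q^-=P$ are disjoint subevents of $P$, each with $p_Q\le p_P/2$. Define

$$
\Lambda=\max_P\ \frac1{p_P}\sum_{Q\subseteq P}p_Q\ \ge1 .
$$

This is the largest conditional expectation of the number of segments visited from $P$ onwards. The last claim of the next lemma is the classical Carleson embedding inequality for martingales.

**LEMMA 3.1.** *If segments start at no more than $\ell$ different stages, then $\Lambda\le\ell$. Also $\Lambda\le\log_22N$. For every random vector $\xi$,*

$$
\sum_Pp_P\,\big|\mathbb E[\xi|P]\big|^2\le4\Lambda\|\xi\|^2 .
\tag{3.1}
$$

*Proof.* The first claim is immediate. A scenario $\omega\in P$ visits at most $1+\log_2(p_P/p_\omega)$ segments from $P$ onwards. The conditional mean of the logarithm is an entropy, and is therefore at most $\log_2N$.

For (3.1), let $\xi^*=\max_t|\mathbb E[\xi|\mathcal F_t]|$. The maximal segments with $|\mathbb E[\xi|P]|>\lambda$ are disjoint and lie in $\{\xi^*>\lambda\}$. So the sum of $p_P$ over all segments with this property is at most $\Lambda\,\mathbb P(\xi^*>\lambda)$. Integrate against $2\lambda\,d\lambda$ and apply Doob's inequality $\|\xi^*\|\le2\|\xi\|$. □

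A *plan* is a family of vectors $\phi=(\phi_{P,t})$, indexed by segments $P$ and stages $t\ge k_P$. Its norm is given by $\|\phi\|^2=\sum_Pp_P\sum_{t\ge k_P}|\phi_{P,t}|^2$. We use the same notation whether $\phi_{P,t}$ has the row dimension or the column dimension of stage $t$. Define the forecast map $F$, the shift $B$ and the map $U$ by

$$
(Fy)_{P,t}=\mathbb E[y_t|P],\qquad (B\phi)_{P,t}=\phi_{P^-,t},\qquad (U\phi)_{P,t}=\sum_{u\ge t}W_{ut}^T\phi_{P,u},
$$

with $(B\phi)_{P,t}=0$ if $k_P=1$.

The shift is nilpotent. Since the successors of a segment are disjoint, $\|B\|\le1$. On each segment $P$, the map $U$ acts as $(W^{[k_P]})^T$. From the definitions, (2.2) and Lemma 2.1 we obtain

$$
UB=BU,\qquad UF=FW_{\mathcal T}^*,\qquad \|U\phi\|\le|W|\,\|\phi\|,\qquad \|(U\phi)_+\|\ge\rho_0\|\phi\| .
\tag{3.2}
$$

### 3.2. Fractional differences

As $B$ is nilpotent, the binomial series for $(I-B)^\zeta$ terminates. It defines a polynomial in $\zeta\in\mathbb C$ that obeys the law of exponents. For $0\le\beta\le1$,

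$$
(I-B)^\beta=I-\sum_{i\ge1}c_iB^i\qquad\text{with}\quad c_i\ge0,\quad\sum_ic_i\le1 .
\tag{3.3}
$$

Fix $0<\varepsilon\le1/10$ and put $Z=(I-B)^\varepsilon$. The following is a form of Kato's inequality [7, Theorem 1.1]. We include its short proof.

**LEMMA 3.2.** *For every plan $\phi$ we have $\|Z^*\phi-Z\phi\|\le5\varepsilon\|Z\phi\|$.*

*Proof.* Complexify the space, and call $X$ accretive if $\operatorname{Re}\langle X\psi,\psi\rangle\ge0$ for all $\psi$. By (3.3), $(I-B)^\beta$ is accretive for $0\le\beta\le1$. Taking inverses extends this to $-1\le\beta\le1$.

Let $X(\zeta)=(I-B^*)^\zeta(I-B)^{-\zeta}$. For $\psi=(I-B)^\zeta\phi$ we have

$$
\langle X(\zeta)\psi,\psi\rangle=\langle\phi,(I-B)^{2\operatorname{Re}\zeta}\phi\rangle .
$$

So $X(\zeta)$ is accretive for $|\zeta|<1/2$. On this disc $Y=(X-I)(X+I)^{-1}$ is holomorphic, has norm at most 1, and vanishes at 0. The Schwarz lemma gives $\|Y(\varepsilon)\|\le2\varepsilon$.

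Since $X-I=2Y(I-Y)^{-1}$, it follows that $\|X(\varepsilon)-I\|\le4\varepsilon/(1-2\varepsilon)\le5\varepsilon$. Finally, $Z^*\phi-Z\phi=(X(\varepsilon)-I)Z\phi$. □

We need both $Z$ and $Z^*$. The first commutes with $U$. The second preserves the signs of forecasts, as we now show.

**LEMMA 3.3.** *Let $y$ be adapted. If $y\ge0$, then $Z^*Fy\ge0$. In general,*

$$
\frac{\|y\|}{2\sqrt2}\ \le\ \|Z^*Fy\|\ \le\ \frac{25}8\,\Lambda^{1/2-\varepsilon}\|y\| .
$$

*Proof.* For $\omega\in P$ and $t\ge k_P$, let $n_{P,t}(\omega)$ be the number of segments that $\omega$ enters after $P$, up to and including stage $t$. The adjoint of the shift is

$$
(B^*\phi)_{P,t}=\sum_{Q^-=P,\ k_Q\le t}\frac{p_Q}{p_P}\,\phi_{Q,t}.
$$

Therefore

$$
(B^{*i}Fy)_{P,t}=\mathbb E\big[y_t1_{\{n_{P,t}\ge i\}}\,\big|\,P\big].
\tag{3.4}
$$

The partial sums of the coefficients of $(1-z)^\varepsilon$ are $a(n)=\prod_{j=1}^n(1-\varepsilon/j)$. They are positive and decreasing, and $a(n)\le(n+1)^{-\varepsilon}$. By (3.4),

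$$
(Z^*Fy)_{P,t}=\mathbb E\big[a(n_{P,t})\,y_t\,\big|\,P\big].
\tag{3.5}
$$

This proves the claim about signs.

For the upper bound let $\ell=\lfloor\Lambda\rfloor$, and split (3.5) according to whether $n_{P,t}<\ell$. For fixed $\omega$ and $t$, the numbers $n_{P,t}(\omega)$ are distinct as $P$ varies. By Jensen's inequality, the part with $n_{P,t}<\ell$ has squared norm at most

$$
\sum_{n<\ell}a(n)^2\,\|y\|^2\le\frac{\Lambda^{1-2\varepsilon}}{1-2\varepsilon}\|y\|^2\le\frac54\Lambda^{1-2\varepsilon}\|y\|^2 .
$$

Each entry of the other part has length at most $a(\ell)\,\mathbb E[\,|y_t|\,|P]$, where $a(\ell)\le\Lambda^{-\varepsilon}$. By (3.1), this part has norm at most $2\Lambda^{1/2-\varepsilon}\|y\|$. The bound follows from $\sqrt{5/4}+2<25/8$.

For the lower bound, (3.4) shows that $((I-B^*)Fy)_{P,t}$ equals $(p_\nu/p_P)y_\nu$ if $P$ has a node $\nu$ at stage $t$, and is zero otherwise. Here $p_\nu$ is the probability of $\nu$, and $y_\nu$ is the value of $y_t$ on $\nu$. Each node lies on exactly one segment, and $p_\nu>p_P/2$. Hence $\|(I-B^*)Fy\|^2\ge\|y\|^2/2$. Now $I-B^*=(I-B^*)^{1-\varepsilon}Z^*$, and the first factor has norm at most 2 by (3.3). □

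## 4. Upper bounds

We first bound the effect of the tree for an arbitrary matrix, and then take the memory into account.

### 4.1. Step 1: The number of stages and scenarios

**THEOREM 4.1.** *If $0<\varepsilon\le1/(10\kappa)$, then $R(\mathcal T)\le27\,\Lambda^{1/2-\varepsilon}/\rho_0$.*

*Proof.* Let $y$ be adapted, and put $f=W_{\mathcal T}^*y$ and $\phi=ZFy$. By (3.2), $U\phi=ZFf$. By Lemma 3.3, $Z^*Ff\le Z^*Ff_+$ componentwise. Using (3.2) and Lemma 3.2,

$$
\rho_0\|\phi\|\le\|(ZFf)_+\|\le\|Z^*Ff_+\|+\|ZFf-Z^*Ff\|\le\|Z^*Ff_+\|+5\varepsilon|W|\,\|\phi\| .
$$

Since $5\varepsilon|W|\le\rho_0/2$, we get $\|\phi\|\le2\|Z^*Ff_+\|/\rho_0$. Lemma 3.2 also gives $\|Z^*Fy\|\le\frac32\|\phi\|$. Applying both halves of Lemma 3.3,

$$
\|y\|\le3\sqrt2\,\|\phi\|\le\frac{75\sqrt2}4\cdot\frac{\Lambda^{1/2-\varepsilon}}{\rho_0}\,\|f_+\| .
$$

The constant is less than 27, and Lemma 2.1 completes the proof. □

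### 4.2. Step 2: Bounded memory

With memory $m$, the response to a disturbance can be made to decay over about $m\kappa$ stages. We show this by conjugating with an exponential weight, a device due to Combes and Thomas [3].

**THEOREM 4.2.** *If $W$ has memory $m$, then $R(\mathcal T)\le170\,(m\kappa)^{1/2-1/(30\kappa)}/\rho_0$.*

*Proof.* Let $W(\zeta)$ have blocks $e^{\zeta(t-u)}W_{tu}$. For imaginary $\zeta$ it is unitarily equivalent to $W$, and it is a trigonometric polynomial of degree at most $m$. Bernstein's inequality states that differentiating such a polynomial multiplies its supremum norm by at most $m$. So the $i$-th derivative of $W(\zeta)$ at 0 has norm at most $m^i|W|$.

Choose $\theta=m^{-1}\ln(1+\frac1{2\kappa})$ and put $\tilde W=W(\theta)$. The Taylor series gives

$$
|\tilde W-W|\le(e^{\theta m}-1)|W|=\rho_0/2 .
$$

Every tail of $\tilde W$ therefore has $\rho\ge\rho_0/2$, and has deterministic condition number at most $2\kappa+1\le3\kappa$.

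Put $\varepsilon=1/(30\kappa)$ and $\ell=\lfloor m\kappa\rfloor$. Then $1/6\le\theta\ell\le1/2$. Given an adapted $r$, let $r^j$ be its part on the stages $j\ell<t\le(j+1)\ell$. Let $S_j$ multiply stage $t>j\ell$ by $e^{\theta(t-j\ell)}$, so that

$$
\tilde W^{[j\ell+1]}=S_jW^{[j\ell+1]}S_j^{-1}.
$$

Consider this matrix with the filtration $(\mathcal F_{\min\{t,(j+1)\ell\}})_{t>j\ell}$. That tree does not branch after stage $(j+1)\ell$, so it has $\Lambda\le\ell$. Theorem 4.1, applied to the right-hand side $S_jr^j$, gives an adapted $x^j\ge0$ that vanishes up to stage $j\ell$ and satisfies

$$
Wx^j=r^j,\qquad \|S_jx^j\|\le54\,\ell^{1/2-\varepsilon}e^{1/2}\|r^j\|/\rho_0 .
$$

Then $x=\sum_jx^j\ge0$ solves $Wx=r$. For each $t$ we have $\sum_{j:\,j\ell<t}e^{-2\theta(t-j\ell)}\le(1-e^{-1/3})^{-1}$. By the Cauchy–Schwarz inequality,

$$
\|x\|^2\le(1-e^{-1/3})^{-1}\sum_j\|S_jx^j\|^2 .
$$

Finally, $\sum_j\|r^j\|^2=\|r\|^2$ and $54\,e^{1/2}(1-e^{-1/3})^{-1/2}<170$. □

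## 5. The worst case over all trees

The examples that attain these bounds rest on one mechanism. A disturbance can be cancelled cheaply if it is known in advance. Otherwise it must be absorbed by a nonnegative variable, whose mean is added to a stock. A deterministic tail is caught unprepared only at its start, whereas a tree can surprise us at every stage. With long memory we repeat the mechanism on many time scales.

Fix $0<\varepsilon\le1/2$ and integers $D\ge0$ and $1\le J\le1/\varepsilon$. Put $g=(1-\varepsilon)/2$ and $m_0=2^{D+1}-1$.

*Stages.* Take $J$ complete binary trees of depth $D$, and call their vertices *tasks*. Number the tasks $1,\dots,Jm_0$ in post-order, one binary tree after another, and identify each task with a stage. Write $d(\beta)$ for the depth of $\beta$. Write $\alpha\preceq\beta$ if $\alpha$ is $\beta$ or one of its descendants. These $\alpha$ form an interval of stages $o(\beta),\dots,\beta$.

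*Spaces.* Consider real functions on words in $\{1,2,3,4\}^{D+1}$, with the inner product of the uniform measure. Let $V_d$ be the functions of the first $d$ letters, and $\Pi_d$ the orthogonal projection onto $V_d$. Put $\Theta_d=\Pi_{d+1}-\Pi_d$. Normalised indicator functions are an orthonormal basis of $V_d$, so the nonnegative functions in $V_d$ form an ordinary orthant. Equations are written in any orthonormal basis of their range.

*Variables.* Each task $\beta$ has two nonnegative variables $x_\beta,v_\beta\in V_{d(\beta)+1}$. The variable $x_\beta$ belongs to stage $\beta$. The variable $v_\beta$ belongs to stage $o(\beta)-1$, and is omitted if $o(\beta)=1$. The stage of the $j$-th root also has scalars $z_j^+,z_j^-\ge0$. We write $z_j=z_j^+-z_j^-$ and $z_0=0$.

*Equations.* Let $\lambda_\beta=\sqrt\varepsilon$ if $d(\beta)=D$, and $\lambda_\beta=1$ otherwise. Put

$$
X_\beta=\sum_{\alpha\preceq\beta}g^{d(\alpha)-d(\beta)}x_\alpha .
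$$

The rows of $W$ at stage $\beta$ are

$$
\lambda_\beta\,\Theta_{d(\beta)}(v_\beta+X_\beta),\qquad\text{and also}\qquad \Pi_0X_\beta+\sqrt{J\varepsilon}\,(z_j-z_{j-1})\quad\text{if $\beta$ is the $j$-th root}.
\tag{5.1}
$$

This matrix has $Jm_0$ stages and memory $m_0$.

*Tree.* Each task has an independent uniform letter $\xi_\beta\in\{1,2,3,4\}$, revealed at stage $o(\beta)$. There are $4^{Jm_0}$ scenarios.

**LEMMA 5.1.** *This example satisfies $|W|\ge1$, $\kappa\le20/\varepsilon$ and*

$$
R(\mathcal T)\ge\varepsilon^{-1}(1-\varepsilon)^D\sqrt{J2^D}.
$$

*Proof.* See the Appendix.

We can now prove the main result.

**THEOREM 5.2.** *Let $M=\min\{H,mK,\log_22N\}$. For all $K\ge1$, every problem with $\kappa\le K$, at most $H$ stages, memory $m$ and at most $N$ scenarios satisfies*

$$
\mathcal C(\mathcal T)\le170\,K\,M^{1/2-1/(30K)} .
$$

*If $K\ge40$ and $N\ge4$, then some such problem satisfies*

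$$
\mathcal C(\mathcal T)\ge\tfrac1{310}\,K\,M^{1/2-40/K}.
$$

*Proof.* The upper bound follows from Lemma 3.1 and Theorems 4.1 and 4.2, because the resulting expression increases with $\kappa$, $H$ and $N$.

For the lower bound put $\varepsilon=20/K$ and $H'=\min\{H,\log_4N\}\ge1$. Take the largest $D$ with $m_0\le\min\{m,H'\}$, and let

$$
J=\big\lfloor\min\{1/\varepsilon,\ H'/m_0\}\big\rfloor\ge1 .
$$

Then $Jm_0\le H'$, so the example respects all four limits.

By the choice of $D$ we have $3m_0\ge\min\{m,H'\}$. Since $N\ge4$, we also have $H'\ge M/3$. Hence

$$
Jm_0\ge\tfrac12\min\{m_0K/20,\ H'\}\ge\min\{mK/120,\ H'/3\}\ge M/120 ,
$$

and so $J2^D\ge M/240$. Moreover $2^D\le M$ and $1-\varepsilon\ge4^{-\varepsilon}$, which give $(1-\varepsilon)^D\ge M^{-2\varepsilon}$. Lemma 5.1 and the inequality $20\sqrt{240}<310$ complete the proof. □

For $m=1$ the construction has $D=0$, and the factor $(1-\varepsilon)^D$ disappears.

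**COROLLARY 5.3.** *Every staircase problem satisfies $\mathcal C(\mathcal T)\le170\,\kappa^{3/2}$. For $K\ge40$, $N\ge4$ and $M=\min\{H,K,\log_22N\}$,*

$$
K\sqrt M/310\ \le\ \Gamma(K,H,1,N)\ \le\ 170\,K\sqrt M .
$$

*The lower bound is achieved with four equations and at most ten variables per stage.*

At the other extreme, take $m=H$ and $N=4^H$, so that $M=H$.

**COROLLARY 5.4.** *For every fixed $K>80$ there are problems with $\kappa\le K$, at most $H$ stages and $\mathcal C(\mathcal T)\ge KH^{1/2-40/K}/310$. In particular, $\mathcal C(\mathcal T)$ is not bounded by any function of $\kappa$ alone.*

The upper bound does not involve the probabilities, and this allows us to localise it. In what follows we put

$$
\bar R=170\,\rho_0^{-1}\,\min\{H,m\kappa,\log_22N\}^{1/2-1/(30\kappa)}\ \ge\ R(\mathcal T).
$$

**COROLLARY 5.5.** *For every adapted $r$ there is an adapted $x\ge0$ with $Wx=r$ and $|x(\omega)|\le\bar R\,|r(\omega)|$ in every scenario $\omega$.*

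*Proof.* Let $\mathcal K$ be the set of $w\in\mathbb R^\Omega$ for which some adapted solution $x\ge0$ satisfies $|x(\omega)|^2-\bar R^2|r(\omega)|^2\le w_\omega$ for all $\omega$. This set is nonempty, closed, convex, bounded below, and invariant under adding nonnegative vectors.

Suppose that $0\notin\mathcal K$. Then some $p\ge0$ has $\inf_{w\in\mathcal K}p^Tw>0$. Since $\mathcal K$ is bounded below, we can perturb $p$ to be strictly positive. After normalisation, $p$ is a choice of scenario probabilities for which $R(\mathcal T)>\bar R$. This contradicts Theorem 5.2. □

## 6. Warm-starting multistage problems

Condition numbers enter the analysis of warm-starts through bounds on the iterates [2, 9, 15]. Here we use $R(\mathcal T)$ directly, to bound a nonnegative modification step. We assume that the aggregation changes only the right-hand side, so that $\bar q=q$.

The dual constraints of (2.1) are

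$$
A^Ty_0+T^T\mathbb Ey+s_0=c,\qquad W_{\mathcal T}^*y+s=q,\qquad s_0,s\ge0 .
$$

Let $n$ be the number of variables along one scenario, and put $\mu=(x_0^Ts_0+\langle x,s\rangle)/n$. Let $\mathcal N_{-\infty}(\gamma)$ be the set of strictly feasible primal–dual points whose complementarity products are at least $\gamma\mu$ at every node. This is the wide neighbourhood for the probability-weighted barrier.

---

**Algorithm 1** Warm-start with a nonnegative modification step

**Require:** An aggregation $\bar{\mathcal T}$ of $\mathcal T$, and a point of $\mathcal N_{-\infty}(\gamma)$ for $\bar{\mathcal T}$ with duality measure $\mu$.

1. Copy the point to the nodes of $\mathcal T$.
2. Find the adapted $\Delta x\ge0$ of least norm with $W\Delta x=h-\bar h$.
3. Replace $x$ by $x+\Delta x$.

---

**THEOREM 6.1.** *Let $\bar q=q$ and $\delta=\|h-\bar h\|$. Algorithm 1 returns a point of $\mathcal N_{-\infty}(\gamma\mu/\mu^+)$ for $\mathcal T$, whose duality measure $\mu^+$ satisfies*

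$$
\mu\le\mu^+\le\mu+\bar R\,\|q\|\,\delta/n .
$$

*In particular, for a staircase problem the new point lies in $\mathcal N_{-\infty}(\gamma/2)$ whenever*

$$
\delta\,\|q\|\le\frac{|W|\,n\mu}{170\,\kappa^{3/2}} .
$$

*Proof.* The copied dual point is feasible, because $W_{\mathcal T}^*$ extends $W_{\bar{\mathcal T}}^*$. The step restores primal feasibility and decreases no complementarity product. The duality gap grows by

$$
\langle\Delta x,s\rangle=\langle\Delta x,q\rangle-\langle h-\bar h,y\rangle .
$$

The last term vanishes, since $y$ is $\mathcal G_H$-measurable and $\bar h=\mathbb E[h|\mathcal G_H]$. It remains to use $\|\Delta x\|\le\bar R\delta$. □

The same $\bar R$ serves every step of a nested sequence of aggregations of $\mathcal T$. The quantity $\delta^2$ is the mean squared clustering error, which is the objective of the $k$-means method used in the experiments of [2]. The analysis in [2] concerns a different step and the unweighted neighbourhood, and it uses the largest scenario distance.

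**REMARK 3.** Step 2 can be replaced by an elementary iteration in the spirit of [5]. Start from $\Delta x=0$ and repeatedly add $|W|^{-2}(W_{\mathcal T}^*r)_+$, where $r=h-\bar h-W\Delta x$. The next residual $r'$ satisfies

$$
\|r'\|^2\le\|r\|^2-\|(W_{\mathcal T}^*r)_+\|^2/|W|^2\le\big(1-\mathcal C(\mathcal T)^{-2}\big)\|r\|^2 .
$$

The first inequality and Lemma 2.1 also bound the norm of the increment by $2R(\mathcal T)(\|r\|-\|r'\|)$. The limit is therefore a valid step, with $2\bar R$ in place of $\bar R$. For staircase problems the rate of convergence depends only on $\kappa$.

**REMARK 4.** The growth found in Section 5 shows in optimal values too. Take the example without a first stage, and let $y$ be the vector in (A.3). Put $q=(W_{\mathcal T}^*y)_+$, which is deterministic, and $h=y-\mathbb Ey$. The one-scenario problem has value 0. The full problem has value at least

$$
\langle h,y\rangle=\|h\|^2\ge\varepsilon^{-1}(1-\varepsilon)^D\sqrt{J2^D}\;\|q\|\,\|h\| .
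$$

Any warm-start from the one-scenario problem that keeps its dual point must have a duality gap at least this large.

We have not determined the best constant multiplying $1/K$ in the exponent of (1.1). Random recourse matrices are also outside our analysis, since (3.2) relies on $W$ being deterministic.

## Appendix A

*Proof of Lemma 5.1.* We bound in turn the norm of $W$, its tails, and its behaviour on the tree.

**The norm.** Split the $x$-columns of (5.1) according to $i=d(\alpha)-d(\beta)$. A task has at most $2^i$ descendants $i$ generations below it, and these sets are disjoint for different tasks. So the $i$-th part has norm at most $g^i2^{i/2}\le2^{-i/2}$. The $x$-columns together have norm at most $2+\sqrt2$.

The $v$-columns have norm at most 1, and the $z$-columns have norm at most $2\sqrt2$. These two groups meet different rows. Hence

$$
|W|^2\le(2+\sqrt2)^2+8<20 .
$$

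Setting $x_\beta=1$ at one root, and all other variables to zero, shows that $|W|\ge1$.

**The transpose.** A dual vector consists of functions $y_\beta$ in the range of $\Theta_{d(\beta)}$, and scalars $\psi_j$ for the additional rows at the roots. Put $\tilde y_\beta=\lambda_\beta y_\beta$ and $\psi_{J+1}=0$. For a task $\alpha$ in the $j$-th binary tree, the components of $W^Ty$ are

$$
v_\beta:\ \tilde y_\beta,\qquad z_j^\pm:\ \pm\sqrt{J\varepsilon}\,(\psi_j-\psi_{j+1}),\qquad x_\alpha:\ G_\alpha=g^{d(\alpha)}\psi_j+\sum_{\beta\succeq\alpha}g^{d(\alpha)-d(\beta)}\tilde y_\beta .
\tag{A.1}
$$

The mean square of four nonnegative numbers is at most four times the square of their mean. Thus

$$
|f|\le2\,|\Pi_df|\qquad\text{for }0\le f\in V_{d+1}.
\tag{A.2}
$$

**The tails.** Fix $k$ and a deterministic dual vector $y$ on the stages $t\ge k$. Let $E_v,E_z,E_x$ be the norms of the positive parts of the three groups in (A.1), restricted to the columns of $W^{[k]}$.

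For the roots in the tail, telescoping and the Cauchy–Schwarz inequality give $|\psi_j|\le E_z/\sqrt\varepsilon$. Since $J\le1/\varepsilon$, it follows that $\sum_j\psi_j^2\le E_z^2/\varepsilon^2$.

If $o(\beta)>k$, then $v_\beta$ belongs to the tail. As $\Pi_{d(\beta)}\tilde y_\beta=0$, the positive and negative parts of $\tilde y_\beta$ have the same projection. By (A.2), $|(\tilde y_\beta)_-|\le2|(\tilde y_\beta)_+|$. These tasks therefore contribute at most $5E_v^2/\varepsilon$ to $|y|^2$.

The remaining tasks of the tail satisfy $o(\beta)\le k\le\beta$. They form the chain $\alpha_0,\alpha_1,\dots,k$ from a root down to the task $k$. Let $\psi$ be the scalar at that root. Write $G_d=G_{\alpha_d}$ and $e_d^\pm=|(G_d)_\pm|$. By (A.1),

$$
\Pi_0G_0=\psi,\qquad \Pi_dG_d=gG_{d-1}\quad(d\ge1),\qquad \Theta_dG_d=\tilde y_{\alpha_d}.
$$

For $d\ge1$ this gives $\Pi_d(G_d)_-\le\Pi_d(G_d)_++g(G_{d-1})_-$. Applying (A.2), and arguing in the same way for $d=0$, we obtain

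$$
e_d^-\le2e_d^++(1-\varepsilon)e_{d-1}^-,\qquad e_0^-\le2e_0^++2|\psi| .
$$

Consequently

$$
e_d^-\le2\sum_{i\le d}(1-\varepsilon)^{d-i}e_i^++2(1-\varepsilon)^d|\psi| .
$$

The sequence $(1-\varepsilon)^d$ has $\ell_1$-norm at most $1/\varepsilon$ and $\ell_2$-norm at most $1/\sqrt\varepsilon$. The inequalities of Young and Cauchy–Schwarz now give

$$
\sum_d(e_d^-)^2\le\frac{4(E_x+E_z)^2}{\varepsilon^2},\qquad \max_d\,(e_d^-)^2\le\frac{4(E_x+E_z)^2}{\varepsilon}.
$$

We have $|\tilde y_{\alpha_d}|^2\le(e_d^+)^2+(e_d^-)^2$, and at most one task of the chain has $\lambda_\beta\ne1$. The chain therefore contributes at most

$$
\frac{E_x^2}\varepsilon+\frac{8(E_x+E_z)^2}{\varepsilon^2}\le\frac{E_x^2}\varepsilon+\frac{16(E_x^2+E_z^2)}{\varepsilon^2}
$$

to $|y|^2$. Adding the three contributions,

$$
|y|^2\le17\,(E_v^2+E_z^2+E_x^2)/\varepsilon^2 .
$$

By Lemma 2.1, $\rho_0\ge\varepsilon/\sqrt{17}$. Hence $\kappa\le\sqrt{340}/\varepsilon<20/\varepsilon$.

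**The tree.** For a task $\beta$ of depth $d$, define a random function $\chi_\beta\in V_{d+1}$. It is $4^{d+1}$ times the indicator of the words whose first $d+1$ letters are the $\xi$'s on the path from the root to $\beta$. Let $\chi_\beta'=\Pi_d\chi_\beta$. This is the corresponding function of the parent of $\beta$, or the constant 1 if $\beta$ is a root. Averaging $\chi_\beta$ over $\xi_\beta$ also gives $\chi'_\beta$.

Put $\pi_j=(J+1-j)/J$. For tasks $\beta$ in the $j$-th binary tree, define

$$
\psi_j=-\pi_j,\qquad \tilde y_\beta=-\pi_j\,g^{d(\beta)}(\chi_\beta-\chi_\beta').
\tag{A.3}
$$

This vector $y$ is adapted, because all letters on the path to $\beta$ are known at stage $o(\beta)$. We evaluate $W_{\mathcal T}^*y$ from (2.2) and (A.1).

- At $x_\alpha$ the sum telescopes to $-\pi_jg^{d(\alpha)}\chi_\alpha\le0$.
- At $v_\beta$ we obtain $\mathbb E[\tilde y_\beta|\mathcal F_{o(\beta)-1}]=0$, since $\xi_\beta$ is independent of that information and of the letters of the ancestors of $\beta$.
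- At $z_j^\pm$ we obtain $\mp\sqrt{\varepsilon/J}$.

Hence $(W_{\mathcal T}^*y)_+$ is deterministic and has norm $\sqrt\varepsilon$.

For a task of depth $D$ we have $|\chi_\beta-\chi'_\beta|^2=3\cdot4^D$. Each binary tree has $2^D$ such tasks, and $\sum_j\pi_j^2\ge J/3$. Since $\mathbb Ey_\beta=0$ for every task,

$$
\|y\|^2\ge\|y-\mathbb Ey\|^2\ge\frac J3\cdot2^D\cdot\frac{g^{2D}\cdot3\cdot4^D}{\varepsilon}=\frac{J\,2^D(1-\varepsilon)^{2D}}{\varepsilon}.
$$

Lemma 2.1 gives $R(\mathcal T)\ge\|y\|/\sqrt\varepsilon$, which is the required bound. □
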